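# Grids Suffice: The Size of Distal Orthogonal Models for Every Monotone Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is distal orthogonal if dissimilar inputs have orthogonal parameter gradients, so that training on one leaves the other unchanged to first order. Van Deventer and Bosman showed that this takes exponentially many parameters when dissimilarity is the largest coordinate difference, and few when it is the smallest. They asked for models between these extremes. This paper determines the cost of every guarantee that is monotone in the coordinate differences, up to a constant factor in resolution. Any uniformly trainable model with $P$ parameters is matched by an axis-parallel lookup table with at most $P$ cells, at a resolution six times coarser. The factor is independent of the dimension and the architecture, and it cannot be lowered below $\pi$. The proof rests on a sharp inequality: over pairs of inputs with non-orthogonal gradients, the supremum of $\prod_i \sin(\pi|x_i-v_i|)$ is at least $1/P$. Further bounds are proved for sums of low-dimensional models and for approximate orthogonality.

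## 1. Introduction

Catastrophic interference has long been attributed to overlap between the representations of unrelated inputs (French, 1999). For differentiable models, overlap can be measured by inner products of parameter gradients (Doan et al., 2021). Van Deventer and Bosman (2024) asked how large a model on $[0,1]^n$ must be if its gradient never vanishes and inputs with $d(x,v)>\delta$ have orthogonal gradients. For $d=\max_i|x_i-v_i|$ they proved an exponential lower bound. For $d=\min_i|x_i-v_i|$ they built ABEL-Splines, which are small, but whose guarantee proved too weak in experiments. They proposed looking for intermediate models, such as sums of low-dimensional components.

Their lower bound counts pairwise distal points. For intermediate guarantees this method can fail completely: Remark 17 gives a case where it certifies twenty parameters and more than $10^{12}$ are needed. Stronger methods are known for particular finite graphs, where the least number of parameters is called the orthogonal rank (Lovász, 1979; Briët and Zuiddam, 2016; Golovnev and Haviv, 2020).

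This paper treats all monotone dissimilarities at once. Every uniformly trainable model with $P$ parameters is shown to have an overlapping pair of inputs whose coordinate differences are all at least one sixth of the cell sides of some grid with at most $P$ cells. That grid inherits every monotone guarantee of the model, up to the factor six, and it reads at most $\log_2P$ coordinates. Depth, splines and cancellation between dense gradients can therefore improve such a guarantee only by a constant factor in resolution.

The main tool is a dimension-free bound for positive definite functions supported on a hyperbolic cross. This is an instance of Turán's extremal problem (Kolountzakis and Révész, 2006). Broucke et al. (2026) study the related Delsarte problem on hyperbolic crosses, using lattice constructions with dimension-dependent constants. The closest earlier inequality is due to Chen (2016). On the circle it reads
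$$\int h_1\int h_2\le \sup_{x,y}h_1(x)h_2(y)\sin^2\pi(x-y)$$
for non-negative $h_1,h_2$. Applied one coordinate at a time, it gives the special case of Theorem 9 in which the model is itself a lookup table. General gradients are handled here by complex analysis. Chen's optimisers reappear in the examples that establish sharpness.

## 2. Preliminaries

A model is a real function $f(\theta,x)$ with $x\in[0,1]^n$, differentiable in $\theta\in\mathbb R^P$, whose gradient $\nabla_\theta f$ is measurable in $x$. The definitions of overlap, uniform trainability and distal orthogonality follow Van Deventer and Bosman (2024). They impose the last two for all $\theta$. The lower bounds below need them at only one $\theta$, which is fixed throughout. The constructions satisfy them for all $\theta$.

**Definition 1 (overlap and trainability).** Let $u(x)=\nabla_\theta f(x)/\|\nabla_\theta f(x)\|_2$, with $u(x)=0$ where the gradient vanishes. Inputs $x,v$ *overlap* if $u(x)\cdot u(v)\ne0$. The *trainable fraction* $\tau$ is the volume of $\{x:u(x)\neq0\}$. The model is *uniformly trainable* if $u$ never vanishes.

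A gradient step of size $\eta$ on a loss $L$ at $v$ changes $f(x)$ by $-\eta\,(\partial_fL)\,\nabla_\theta f(x)\cdot\nabla_\theta f(v)+o(\eta)$. Overlap is thus first-order interference.

**Definition 2 (monotone dissimilarity).** A dissimilarity is *monotone* if
$$d(x,v)=\psi(|x_1-v_1|,\dots,|x_n-v_n|),$$
where $\psi\ge0$ is non-decreasing in each argument. Its *coarsening* by a factor $C\ge1$ is
$$d^{[C]}(x,v)=\psi(|x_1-v_1|/C,\dots,|x_n-v_n|/C).$$

**Remark 3.** No continuity, convexity or symmetry between coordinates is assumed. Examples include the minimum, the maximum, the other order statistics, weighted $\ell_p$ distances and nested combinations of these. They are all homogeneous of degree one, in which case $d^{[C]}>\delta$ just means $d>C\delta$.

**Definition 4 (distal orthogonality).** A model is *$(d,\delta)$-orthogonal* if no pair with $d(x,v)>\delta$ overlaps. The least number of parameters of a uniformly trainable $(d,\delta)$-orthogonal model is denoted $P^*(d,\delta)$.

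**Definition 5 (lookup tables and grids).** A *lookup table* partitions $[0,1]^n$ into finitely many measurable cells and outputs a separate parameter on each. It is uniformly trainable, and two inputs overlap exactly when they share a cell. A *grid* is a lookup table that cuts axis $i$ into $z_i\ge1$ equal intervals, giving $\prod_iz_i$ cells. The least size of a $(d,\delta)$-orthogonal grid is denoted $T(d,\delta)$.

Both $P^*$ and $T$ may be infinite, and $P^*\le T$.

## 3. Unavoidable Overlapping Representations

Up to a null set, the domain is the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Put
$$S(t)=\prod_{i=1}^n|\sin\pi t_i|.$$
The first lemma converts a small parameter count into a large mean overlap. It is the standard trace argument of Lovász (1979).

**Lemma 6 (overlap profile).** Let $\Gamma$ be $\mathbb T^n$ or $\mathbb Z_z^N$, with its uniform probability measure. Let $u:\Gamma\to\mathbb R^P$ be measurable, of unit length on a set of measure $\tau$ and zero elsewhere. Then
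$$g(t):=\int_\Gamma\big(u(x)\cdot u(x+t)\big)^2dx=\sum_jW_j\chi_j(t),$$
where the $\chi_j$ are the characters of $\Gamma$, with $\chi_0=1$, and
$$W_j\ge0,\qquad \sum_jW_j=\tau,\qquad W_0\ge\tau^2/P.$$

**Proof.** Let $U(x)=u(x)u(x)^\top$. The integrand is the Frobenius inner product of $U(x)$ and $U(x+t)$. Parseval's identity, applied entrywise, gives the expansion with $W_j=\|\widehat U(j)\|_F^2$. The coefficients sum to $g(0)=\tau$. The $P\times P$ matrix $\widehat U(0)$ has trace $\tau$, so Cauchy–Schwarz on its diagonal gives $W_0\ge\tau^2/P$. ∎

**Lemma 7 (hyperbolic cross bound).** Let $g(t)=\sum_{j\in\mathbb Z^n}W_je^{2\pi\mathrm i\,j\cdot t}$, with $W_j\ge0$ and $\sum_jW_j<\infty$. Let $M>0$. If $g(t)=0$ for almost every $t$ with $S(t)>M$, then
$$W_0\le M\,g(0).$$

**Proof.** Since $W_0\le g(0)$, assume $M<1$. Note that $|g|\le g(0)$.

*Step 1: Fourier coefficients of powers of the sine.* For $\operatorname{Re}s>0$ and integers $m\ge0$, let
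$$c_m(s)=\int_0^1(\sin\pi t)^{s-1}\cos(2\pi mt)\,dt.$$
The function $(\sin\pi t)^s\cos((2m-1)\pi t)$ vanishes at $0$ and $1$. Its derivative is
$$\frac\pi2(\sin\pi t)^{s-1}\Big[(s+2m-1)\cos(2\pi mt)+(s-2m+1)\cos(2\pi(m-1)t)\Big].$$
Integration gives $(2m-1+s)\,c_m=(2m-1-s)\,c_{m-1}$ for $m\ge1$. Hence
$$c_m(s)=c_0(s)\lambda_m(s),\qquad \lambda_m(s)=\prod_{l=1}^m\frac{2l-1-s}{2l-1+s}.$$
On $\operatorname{Re}s\ge0$ every factor has modulus at most one. Also $\lambda_0=1$, and $\lambda_m(1)=0$ for $m\ge1$.

*Step 2: a bounded holomorphic function.* Define
$$G(s)=\sum_{j\in\mathbb Z^n}W_j\prod_{i=1}^n\lambda_{|j_i|}(s).$$
The series converges uniformly on $\operatorname{Re}s\ge0$. So $G$ is continuous there, holomorphic in the interior, and
$$|G(s)|\le g(0),\qquad G(1)=W_0. \tag{1}$$
For $\operatorname{Re}s>0$, the function $S^{s-1}$ is integrable and even in each coordinate. Termwise integration gives
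$$\int_{\mathbb T^n}g(t)S(t)^{s-1}dt=c_0(s)^n\,G(s). \tag{2}$$

*Step 3: exponential decay.* For $\operatorname{Re}s\ge1$, the support assumption bounds the left side of (2) in modulus by $g(0)M^{\operatorname{Re}s-1}$. On that half-plane $|c_0(s)|^{-1}\le K|s|^{1/2}$ for an absolute constant $K$ (Appendix A). Thus $H(s)=M^{-s}G(s)$ satisfies
$$|H(s)|\le g(0)M^{-1}K^n|s|^{n/2}\qquad(\operatorname{Re}s\ge1).$$
By (1), $|H|\le g(0)/M$ on the strip $0\le\operatorname{Re}s\le1$, and $|H|\le g(0)$ on the imaginary axis.

*Step 4: the Phragmén–Lindelöf argument.* For $\eta>0$, the function $H(s)(1+\eta s)^{-n}$ tends to zero as $|s|\to\infty$ in $\operatorname{Re}s\ge0$. Its modulus is at most $g(0)$ on the imaginary axis. The maximum principle on large half-discs gives $|H(1)|\le(1+\eta)^ng(0)$. Let $\eta\to0$, and recall that $H(1)=W_0/M$. ∎

**Remark 8.** The dimension enters only through the growth estimate, which Step 4 discards. The $\lambda_m$ are the classical multipliers of the intertwining operators of $SL_2(\mathbb R)$, whose analytic dependence on $s$ was exploited by Kunze and Stein (1960).

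**Theorem 9 (sine-product inequality).** Consider a model with $P$ parameters and trainable fraction $\tau>0$. For every $0<M<\tau/P$, the overlapping pairs $(x,v)$ with
$$\prod_{i=1}^n\sin\big(\pi|x_i-v_i|\big)>M$$
form a set of positive measure.

**Proof.** Suppose they form a null set, and take $g$ from Lemma 6. The map $(x,t)\mapsto(x,x+t)$ preserves measure on $\mathbb T^n\times\mathbb T^n$, and $S$ is even and periodic. By Fubini's theorem, $g(t)=0$ for almost every $t$ with $S(t)>M$. Lemmas 6 and 7 give $\tau^2/P\le W_0\le M\tau$, contradicting $M<\tau/P$. ∎

## 4. Limits of Monotone Distal Orthogonality

Theorem 9 does not mention a dissimilarity. The pair it supplies therefore constrains all of a model's guarantees simultaneously.

**Theorem 10 (grids suffice).** For every model with $P$ parameters and trainable fraction $\tau>0$, there is a grid with at most $P/\tau$ cells that has the following property. For every monotone $d$ and every $\delta$, if the model is $(d,\delta)$-orthogonal, then the grid is $(d^{[6]},\delta)$-orthogonal.

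**Proof.** Let $N=\lfloor P/\tau\rfloor$, so that $1/(N+1)<\tau/P$. By Theorem 9 there is an overlapping pair $x,v$ whose differences $a_i=|x_i-v_i|$ satisfy
$$\prod_i\sin(\pi a_i)>\frac1{N+1}.$$
Take the grid with $z_i=\lfloor1/\sin(\pi a_i)\rfloor\ge1$. Its size is an integer less than $N+1$, hence at most $P/\tau$.

By construction $\sin(\pi a_i)>1/(z_i+1)$. If $z_i=1$, this forces $a_i>1/6$. If $z_i\ge2$, then $\sin(\pi a_i)\le\pi a_i$ gives
$$\frac1{z_i}<\pi\Big(1+\frac1{z_i}\Big)a_i\le\frac{3\pi}2a_i. \tag{3}$$
In both cases $1/z_i\le6a_i$.

Suppose the model is $(d,\delta)$-orthogonal. Since $x$ and $v$ overlap, $\psi(a)\le\delta$. Any $x',v'$ in a common grid cell have $|x'_i-v'_i|/6\le a_i$ for every $i$. Monotonicity gives $d^{[6]}(x',v')\le\psi(a)\le\delta$. ∎

**Corollary 11.** For every dimension, monotone $d$ and threshold $\delta$,
$$T(d^{[6]},\delta)\le P^*(d,\delta)\le T(d,\delta).$$
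If $\psi$ is homogeneous of degree one, this reads $T(d,6\delta)\le P^*(d,\delta)\le T(d,\delta)$.

A sequence of homogeneous monotone dissimilarities therefore admits polynomial-size models at every fixed threshold if and only if it admits polynomial-size grids at every fixed threshold. Such grids read $O(\log n)$ coordinates.

The proof also has a concrete consequence. Whatever the dimension, a uniformly trainable model with $10^9<2^{30}$ parameters has two overlapping inputs that differ by more than $1/6$ in all but at most 29 coordinates.

**Remark 12.** The comparison concerns guarantees, and expressiveness can be added separately. Placing an independent network with a trainable output bias in each cell keeps the grid's orthogonality and uniform trainability. For example, $\lceil1/\delta\rceil$ such networks, selected by $x_1$ alone, form a min-distal orthogonal model.

The next two results show how little room is left for improvement. The first says that the sine in Theorem 9 cannot be lowered anywhere, even if a subexponential loss is allowed. Both are proved in Appendix B.

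**Proposition 13 (the sine is optimal).** Let $w$ be continuous, even and 1-periodic, with $0\le w(t)\le|\sin\pi t|$. Suppose the upper inequality is strict at some point. Then there is $c>0$ such that, for all large $n$, some lookup table with $P$ cells satisfies
$$\prod_iw(x_i-v_i)\le e^{-cn}/P$$
for every overlapping pair.

**Proposition 14 (a factor $\pi$ is necessary).** Let $d(x,v)=\prod_i|x_i-v_i|^{1/n}$ and $1\le C<\pi$. There is $c>0$ such that, for all large $n$, some $\delta>0$ satisfies
$$T(d,C\delta)\ge e^{cn}P^*(d,\delta).$$

The best constant in Theorem 10 thus lies between $\pi$ and $6$. The gap comes from rounding the $z_i$: by (3), the factor approaches $\pi$ on finely divided axes.

## 5. Block-Distal and Nearly Orthogonal Models

A discrete version of the argument gives bounds without coarsening, and it tolerates small errors. The quantity $(z-1)^{-k}$ below is familiar from the random-walk bound for intersecting families (Frankl, 1978). The largest set of words that pairwise agree in $k$ positions is known exactly (Ahlswede and Khachatrian, 1998; Frankl and Tokushige, 1999). Friedgut (2008) gave a sharp spectral proof for set families in the range corresponding to $z\ge k+1$. The form needed here covers arbitrary unit vectors and every $k$.

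**Lemma 15 (few agreements).** Let $z\ge3$ and $1\le k\le N$. Let $u$ map $\mathbb Z_z^N$ to unit vectors in $\mathbb R^P$. Suppose $|u(x)\cdot u(v)|\le\varepsilon$ whenever $x$ and $v$ agree in fewer than $k$ positions. Then
$$\frac1P\le15\,\varepsilon^2N^{k-1}+2(z-1)^{-k}.$$
If $\varepsilon=0$, then $P\ge(z-1)^k$.

**Proof.** Put $r=1/(z-1)\le1/2$. For complex $|\zeta|\le1$, define weights on $\mathbb Z_z$ by
$$\nu(0)=\frac{(1-r)\zeta}{1-r\zeta},\qquad \nu(b)=\frac{r(1-\zeta)}{1-r\zeta}\quad(b\ne0).$$
They sum to one. Their sum against any non-trivial character is $(\zeta-r)/(1-r\zeta)$, which has modulus at most one. Take $g$ from Lemma 6, and let $|j|$ be the number of non-zero entries of $j$. Then
$$F(\zeta):=\sum_tg(t)\prod_{i=1}^N\nu(t_i)=\sum_jW_j\Big(\frac{\zeta-r}{1-r\zeta}\Big)^{|j|}.$$
So $F$ is holomorphic near the closed unit disc, $|F|\le1$ on that disc, and $F(r)=W_0\ge1/P$. Write $F=\sum_l\beta_l\zeta^l$. Cauchy's estimate gives $|\beta_l|\le1$.

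A term in which $t$ has at least $k$ zero entries is divisible by $\zeta^k$. Every other term has $0\le g(t)\le\varepsilon^2$. If $\varepsilon=0$, the maximum principle applied to $F/\zeta^k$ gives $1/P\le F(r)\le r^k$.

For general $\varepsilon$, consider $|\zeta|=1/N$. There $|\nu(0)|\le1/N$, so
$$\sum_b|\nu(b)|=|\nu(0)|+|1-\nu(0)|\le1+2/N.$$
On this circle the terms with fewer than $k$ zeros sum to at most $e^2\varepsilon^2$ in modulus. They alone determine $\beta_l$ for $l<k$, so $|\beta_l|\le e^2\varepsilon^2N^l$ for these $l$. Finally,
$$\frac1P\le\sum_l|\beta_l|r^l\le2e^2\varepsilon^2N^{k-1}+2r^k,$$
and $2e^2<15$. ∎

### 5.1 Sums of Low-Dimensional Models

Van Deventer and Bosman (2024) suggest summing max-distal orthogonal components, each reading one block of coordinates. Let $\mathcal B$ be a non-empty family of non-empty blocks, which may intersect. If the components have separate parameters, their sum is $(d_{\mathcal B},\delta)$-orthogonal for
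$$d_{\mathcal B}(x,v)=\min_{B\in\mathcal B}\ \max_{i\in B}|x_i-v_i|.$$

**Theorem 16 (block-distal orthogonality).** Let $0<\delta<1/2$ and $z=\lceil1/\delta\rceil$. If the smallest block has size $k$, then
$$(z-1)^k\le P^*(d_{\mathcal B},\delta)\le z^k.$$

**Proof.** For the upper bound, cut each axis of a smallest block into $z$ intervals. For the lower bound, restrict the model to $\{0,\frac1{z-1},\dots,1\}^n$. Distinct coordinate values differ by more than $\delta$. Two points that agree in fewer than $k$ coordinates differ somewhere in every block, so their gradients are orthogonal. Apply Lemma 15 with $\varepsilon=0$. ∎

**Remark 17.** If $\mathcal B$ consists of all $k$-sets, then $d_{\mathcal B}$ is the $k$th smallest coordinate difference. Among any $z+1$ points, each coordinate has a pair within $\delta$. A distal pair has at most $k-1$ such coordinates. So for $n>(k-1)\binom{z+1}2$, at most $z$ points are pairwise distal. With $z=20$, $k=10$ and $n>1890$, counting such points certifies only 20 parameters. Theorem 16 places the true minimum between $6.1\times10^{12}$ and $1.1\times10^{13}$.

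### 5.2 Approximate Orthogonality

**Theorem 18 (nearly orthogonal models).** Consider a uniformly trainable model with $P$ parameters and a monotone $d$. Put $k=\lceil\log_2(4P)\rceil$, and suppose that
$$d(x,v)>\delta\implies\big(u(x)\cdot u(v)\big)^2\le\frac1{32P(nk)^{k-1}}.$$
Then $T(d^{[5]},\delta)\le(4P)^{7/3}$.

**Proof.** Let $N=nk$ and $\varepsilon^2=1/(32PN^{k-1})$. Encode a word $y\in\{0,1,2\}^{n\times k}$ as the input with coordinates
$$x_i=\sum_{l=1}^k2y_{il}5^{-l}.$$
We have
$$15\varepsilon^2N^{k-1}+2\cdot2^{-k}\le\frac{15}{32P}+\frac1{2P}<\frac1P.$$
By Lemma 15 with $z=3$, there are two words that agree in fewer than $k$ positions and whose inputs $x,v$ have $|u(x)\cdot u(v)|>\varepsilon$. The hypothesis gives $d(x,v)\le\delta$.

Let $m_i$ be the length of the common prefix of their $i$th rows. Then $\sum_im_i\le k-1$, and in particular $m_i<k$. The first differing digit gives
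$$|x_i-v_i|\ge2\cdot5^{-m_i-1}-4\sum_{l>m_i+1}5^{-l}=5^{-m_i-1}.$$
The grid with $z_i=5^{m_i}$ has $1/z_i\le5|x_i-v_i|$. As in Theorem 10, it is $(d^{[5]},\delta)$-orthogonal. Its size is at most $5^{k-1}\le(4P)^{\log_25}\le(4P)^{7/3}$. ∎

**Remark 19.** If $T(d^{[5]},\delta)$ grows superpolynomially in $n$, every uniformly trainable polynomial-size model therefore has a distal pair with $|u(x)\cdot u(v)|\ge n^{-O(\log n)}$. This cannot be raised to a fixed inverse polynomial. Assigning random unit vectors to the cells of a grid of size $T$ achieves $O(\sqrt{\log T/P})$ (Johnson and Lindenstrauss, 1984).

## 6. Conclusions

Between min-distal and max-distal orthogonality, the attainable monotone guarantees are those of grids, up to a factor in resolution between $\pi$ and $6$. A uniformly trainable model of polynomial size can promise, up to that factor, no more than a table on $O(\log n)$ coordinates. This answers the question of Van Deventer and Bosman (2024) about intermediate models, for guarantees monotone in the coordinate differences.

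The result supports their broader conjecture that efficient continual learning needs augmented data or training, but does not prove it. A model might avoid forgetting on particular task sequences without being distal orthogonal on the whole cube. The exact constant in Theorem 10 remains open. So does the question of whether the tolerance in Theorem 18 can be relaxed to $(nP)^{-O(1)}$.

## Appendix A. Standard Results

Euler's beta integral gives, for $\operatorname{Re}s>0$,
$$c_0(s)=\int_0^1(\sin\pi t)^{s-1}dt=\frac{\Gamma(s/2)}{\sqrt\pi\,\Gamma((s+1)/2)},$$
which has no zeros. By Stirling's formula, $\Gamma(w+\frac12)/\Gamma(w)\sim w^{1/2}$ as $|w|\to\infty$, uniformly in $\operatorname{Re}w\ge0$. Hence $|c_0(s)|^{-1}\le K|s|^{1/2}$ on $\operatorname{Re}s\ge1$.

The constructions use random covering, in the manner of Rogers (1957).

**Lemma 20 (random covering).** Suppose a random set contains each of $m$ given points with probability at least $\alpha>0$. Then some $\lceil(1+\log m)/\alpha\rceil$ of its realisations cover all the points.

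**Proof.** With that many independent copies, the expected number of uncovered points is at most $me^{-1-\log m}<1$. ∎

A finite measurable cover defines a lookup table by assigning each point to the first set that contains it.

## Appendix B. Lookup Tables with Curved Cells

Implied constants in this appendix do not depend on $n$.

**Proof of Proposition 13.** Choose $t_0\in(0,\frac12]$ with $w(t_0)<\sin\pi t_0$. Put
$$b=\tan(\pi t_0/2),\qquad p(y)=\big(b^{1/2}\cos\pi y,\ b^{-1/2}\sin\pi y\big),\qquad h(y)=\|p(y)\|_2^{-2}.$$
The substitution $\tan\pi y=b\xi$ shows that $h$ is a probability density on $\mathbb T$. Since $\det(p(y),p(y'))=\sin\pi(y'-y)$,
$$|\sin\pi(y-y')|\sqrt{h(y)h(y')}\le1,$$
with equality exactly when $p(y)\perp p(y')$. For $y=t_0/2$, this happens only at $y'=-t_0/2$ modulo one. The continuous function
$$q(y)=\max\Big\{\tfrac12,\ \max_{y'}w(y-y')\sqrt{h(y)h(y')}\Big\}$$
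is therefore at most one, and $q(t_0/2)<1$. Set
$$\gamma=-\int h\log q>0,\qquad I=\int h\log h,\qquad \eta=\gamma/10.$$

For $\rho>0$, let $A_\rho$ be the set of $y\in\mathbb T^n$ with
$$\Big|\frac1n\sum_i\log h(y_i)-I\Big|\le\rho,\qquad\Big|\frac1n\sum_i\log q(y_i)+\gamma\Big|\le\rho.$$
By the law of large numbers, for large $n$ the set $A_\eta$ has probability at least $1/2$ under the density $\prod_ih(y_i)$. That density is at most $e^{n(I+\eta)}$ on $A_\eta$, so
$$\operatorname{vol}A_\eta\ge\tfrac12e^{-n(I+\eta)}.$$

By uniform continuity, $A_\eta+[-\frac1m,\frac1m]^n\subseteq A_{2\eta}$ for some integer $m$ independent of $n$. Apply Lemma 20 to uniformly random translates of $A_\eta$ and the $m^n$ points of $(\frac1m\mathbb Z/\mathbb Z)^n$. It follows that $O(n)e^{n(I+\eta)}$ translates of $A_{2\eta}$ cover the torus. Pull this cover back to the cube and form a lookup table with $P$ cells.

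Inputs in one cell satisfy $x-v=y-y'$ modulo one, for some $y,y'\in A_{2\eta}$. Hence
$$\prod_iw(x_i-v_i)\le\prod_i\frac{q(y_i)}{\sqrt{h(y_i)h(y_i')}}\le e^{-n(\gamma+I-4\eta)}.$$
Multiplying by $P$ gives at most $O(n)e^{-n(\gamma-5\eta)}=O(n)e^{-\gamma n/2}$. Take $c=\gamma/3$. ∎

**Proof of Proposition 14.** Let $Y_1,\dots,Y_n$ be independent with density $1/(\pi(1+y^2))$, and let $\mu=\mathbb E\log(1+Y_1^2)<\infty$. Put
$$\eta=\tfrac14\log(\pi/C),\qquad\ell=n(\mu+\eta),\qquad\phi(y)=\sum_i\log(1+y_i^2).$$
Define $A=\{\phi\le\ell\}$ and $A'=\{\phi\le\ell+1\}$ in $\mathbb R^n$. For large $n$, the event $\ell-2\eta n\le\phi(Y)\le\ell$ has probability at least $1/2$. Therefore
$$\operatorname{vol}A=\pi^n\,\mathbb E\big[e^{\phi(Y)}\mathbf 1_A(Y)\big]\ge\tfrac12\pi^ne^{\ell-2\eta n}.$$
Since $\log(1+y^2)$ is 1-Lipschitz, $A+[-\frac1n,\frac1n]^n\subseteq A'$. Also $A\subseteq[-R,R]^n$ for $R=e^{\ell/2}$.

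Let $L=\lceil2nR\rceil$, and divide $[0,L]^n$ into $(nL)^n$ cubes of side $1/n$. Translate $A$ by a uniform point of $[-R,L+R]^n$. The translate contains any given cube centre with probability
$$\frac{\operatorname{vol}A}{(L+2R)^n}\ge\frac{\operatorname{vol}A}{eL^n}.$$
Since $n\log(nL)=O(n^2)$, Lemma 20 gives a cover of $[0,L]^n$ by $O(n^2)L^n/\operatorname{vol}A$ translates of $A'$. Rescale it by $1/L$ and form a lookup table.

For real numbers, $(y-y')^2\le(1+y^2)(1+y'^2)$. Inputs in one cell therefore satisfy
$$\prod_i|x_i-v_i|\le e^{\ell+1}L^{-n}=:\delta^n.$$
The table is $(d,\delta)$-orthogonal, so
$$P^*(d,\delta)\le O(n^2)\,e^{2\eta n}(\pi\delta)^{-n}.$$
A grid cell contains pairs with $d$ arbitrarily close to $(\prod_iz_i)^{-1/n}$. Hence
$$T(d,C\delta)\ge(C\delta)^{-n}=e^{4\eta n}(\pi\delta)^{-n}.$$
Take $c=\eta$. ∎
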